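# A Trichotomy for Overapproximations of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every conjunctive query (CQ) has a best overapproximation of generalized hypertreewidth $k$ if infinite queries are allowed. Barceló, Romero and Zeume showed that it can be evaluated in polynomial time by an existential pebble game. This article determines its data complexity for every CQ and every $k$. Exactly one of three cases holds: the overapproximation is equivalent to a finite CQ; it is NL-complete and definable in linear Datalog; or it is PTIME-complete and not definable in Datalog. An algorithm finds the case and, in the first two, produces the rewriting. For $k\ge2$, every self-join-free CQ of generalized hypertreewidth greater than $3k+1$ falls into the third case.

The classification also holds for treewidth $k$, when atoms have at most $k+1$ quantified variables. In that setting, for $k\ge 2$, a self-join-free CQ either has treewidth at most $k$ or has a PTIME-complete overapproximation. The proofs rest on a possibly infinite core of the overapproximation, whose shape determines the case.

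## 1 Introduction

A conjunctive query (CQ) that is too expensive to evaluate can be replaced by a tractable query that returns all of its answers and as few other tuples as possible. Such *overapproximations* were introduced by Barceló, Libkin and Romero [5]. Barceló, Romero and Zeume [6] developed their theory for the class $\mathsf{GHW}(k)$ of CQs of generalized hypertreewidth at most $k$. They showed that a CQ $q$ need not have a finite $\mathsf{GHW}(k)$-overapproximation, but always has a possibly infinite one. It holds in a database exactly when Duplicator wins the existential $k$-cover game [10] from $q$ to that database.

As stressed in [6], the difference matters for evaluation. A finite CQ of bounded width can be evaluated in parallel, whereas pebble games are inherently sequential in general. This raises three questions about an individual query $q$ and width $k$:

- *Complexity:* How hard is the overapproximation of $q$ to evaluate, when only the database is the input?
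- *Rewritability:* Can it be expressed in first-order logic, with linear recursion, or in Datalog?
- *Recognition:* Can the answers be computed from $q$ and $k$?

Earlier results give partial information. Solving pebble games is PTIME-complete when the query is part of the input [15], and unconditional time lower bounds are known in that setting [8]. Atserias, Dawar and Kolaitis [4] observed that the two-pebble game from the directed triangle tests for a directed cycle, and so is not first-order definable. The existence of a finite overapproximation was shown decidable for $k=1$ in [6], and was left open there for $k>1$.

**Contributions.** We answer all three questions, for every $k\geq1$ and for CQs with arbitrary arities, self-joins and free variables.

1. *A trichotomy.* Every overapproximation is equivalent to a finite CQ, or is NL-complete and definable in linear Datalog, or is PTIME-complete and not definable in Datalog (Theorem 2). The inexpressibility results are unconditional.

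2. *Recognition.* The case can be computed, together with a rewriting in the first two cases (Theorem 3). Recognizing the first case is the existence problem of [6].

3. *Self-join-free queries.* For $k\ge2$, the overapproximation of a self-join-free CQ of generalized hypertreewidth greater than $3k+1$ is always PTIME-complete. For treewidth, with at most $k+1$ quantified variables per atom, this holds as soon as the treewidth exceeds $k$ (Corollary 1).

4. *Cores of overapproximations.* The main tool is a countable core of the overapproximation in which bags have only finitely many orbits under automorphisms (Theorem 1).

The table summarizes the classification.

| Core | Data complexity | Definable in | Not definable in |
|---|---|---|---|
| finite | in $\mathrm{AC}^0$ | finite CQs of width $k$ | |
| infinite, finite pathwidth | NL-complete | linear Datalog | first-order logic |
| infinite pathwidth | PTIME-complete | | Datalog |

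Pathwidth plays a similar role in two earlier trichotomies: that of Chen and Müller [11] for classes of finite CQs, and that of Lutz and Sabellek [17] for queries mediated by $\mathcal{EL}$ ontologies. The difficulty in our setting is that an infinite query is mapped into a finite database. The usual way of controlling homomorphisms, taking a product with the core, is then unavailable. We replace it with the restricted dualities of Nešetřil and Ossona de Mendez [19]. The core is built as an existentially closed structure, a standard method in positive model theory [7, 9]. Our use of minimum cuts follows the theory of ends of graphs [13, 21].

**Organization.** Section 2 fixes terminology and Section 3 constructs the core. The trichotomy is proved in Section 4 and made effective in Section 5. Section 6 treats self-join-free queries, and Section 7 contains final remarks. Two technical proofs are given in the appendix.

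## 2 Preliminaries

### 2.1 Structures, queries, and width

**Structures and queries.** A *structure* has countably many elements, a set of facts over a finite schema, and a tuple of *distinguished* elements. Homomorphisms preserve this tuple, and $B\to B'$ means that a homomorphism exists. We identify a CQ, finite or infinite, with its canonical structure, in which the free variables are distinguished. A *database* is a finite structure whose distinguished tuple is the candidate answer. A CQ $q$ *holds* in $D$ if $q\to D$. Two queries are *equivalent* if they hold in the same databases.

The elements that are not distinguished are the *vertices*. Two distinct vertices are adjacent if they occur in a common fact, and all graph notions refer to this graph. A finite set $F$ of vertices also denotes the *finite part* induced by $F$ and the distinguished elements. By compactness, $B$ maps to a finite structure as soon as all finite parts of $B$ do. The pathwidth of a structure is the supremum of the pathwidths of its finite parts.

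**Width.** Fix a finite CQ $q$ and $k\ge1$. We treat two settings at once.

- For *generalized hypertreewidth*, a set of vertices is *small* if it is covered by at most $k$ facts.
- For *treewidth*, a set of vertices is *small* if it has at most $k+1$ elements. In this setting we assume throughout that every atom of $q$ has at most $k+1$ quantified variables.

A tree decomposition has *width $k$* if its bags are small, and a structure has width $k$ if it has such a decomposition. Let $w$ bound the size of small sets.

### 2.2 The existential game

The game from $q$ to a structure $D$ is played as follows. A *position* is a map from a small set $X$ of $q$ to $D$ that, together with the map between the distinguished tuples, is a partial homomorphism. Spoiler picks a small set $X'$, and Duplicator must give a position on $X'$ that agrees with the current one on $X\cap X'$. A position is *winning* if she can continue forever.

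Let $\varphi^0_X$ be the conjunction of the atoms of $q$ whose vertices lie in $X$, and let
$$\varphi_X^{r+1}=\varphi^0_X\wedge\bigwedge_{X'\text{ small}}\exists (X'\setminus X)\,\varphi^r_{X'} .$$
For fixed $X$, the canonical structures of these formulas form an increasing chain. Let $U_X$ be its union, and put $U=U_\emptyset$.

**Proposition 1** (see [6, 10, 16]).

1. $U$ has width $k$, and $U\to q$. A position on $X$ is winning iff it extends to a homomorphism $U_X\to D$.
2. Let $h:B\to q$, and let $X$ lie in a bag of a width-$k$ decomposition of $B$. If $p$ is a winning position on the vertices in $h(X)$, then $p\circ h$ extends from $X$ to a homomorphism $B\to D$.
3. For a database $D$, one can test $U\to D$ in polynomial time.

Item 2 is obtained by following Duplicator's strategy along the decomposition. With $D=U$, it shows that every width-$k$ structure that maps to $q$ maps to $U$. Thus $U$ is *the overapproximation* of $q$. The query $q$ has a finite overapproximation exactly when $U$ is equivalent to a finite CQ of width $k$ [6].

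### 2.3 Cuts and grammars

**Cuts.** For a vertex set $K$, let $\partial K$ be the set of vertices outside $K$ that have a neighbor in $K$. A *cut* is a nonempty connected set $K$ with $\partial K$ finite. It is a component of the graph without $\partial K$. A *connector* of $K$ is a nonempty finite connected set $Z\subseteq K$ containing a neighbor of each vertex of $\partial K$.

**Lemma 1.** An infinite strictly decreasing sequence of cuts with boundaries of bounded size has empty intersection.

*Proof.* Suppose the intersection $I$ of the cuts $K_i$ is nonempty. Each vertex of $\partial I$ lies in $\partial K_i$ for all large $i$, so $\partial I$ is finite. For large $i$, the connected set $K_i$ then avoids $\partial I$, and so equals $I$. This contradicts strictness. ∎

**Lemma 2.** Let $S$ lie in a bag of a tree decomposition, and let $Z$ be a nonempty connected set containing a neighbor of each vertex of $S$. Then $S\cup\{z\}$ lies in a bag for some $z\in Z$.

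*Proof.* The subtrees of the vertices of $S$, and the subtree of nodes whose bags meet $Z$, intersect pairwise. By the Helly property they have a common node. ∎

We build decompositions by *peeling*. Consider a class of cuts of a structure $M$ that contains the components of $M$ and has boundaries of bounded size. Suppose each $K$ in the class has a vertex $z_K$ such that the components of $K\setminus\{z_K\}$, the *children* of $K$, are again in the class. Start with the components of $M$ and repeatedly pass to children. By Lemma 1, every vertex is eventually removed.

The sets $\partial K\cup\{z_K\}$, placed below an empty root bag, form a tree decomposition. Indeed, a removed vertex stays in the bags exactly while it is adjacent to the current cut, and a fact is covered when its last vertex is removed.

**Grammars.** A *grammar* has finitely many symbols, including a nullary start symbol, and one rule
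$$\Phi(\bar y):=\exists\bar z\,\big(\alpha\wedge\Phi_1(\bar y_1)\wedge\dots\wedge\Phi_\ell(\bar y_\ell)\big)$$
for each symbol $\Phi$. Here $\alpha$ is a conjunction of atoms, which may mention the distinguished elements. Expanding the start symbol forever, with fresh quantified variables, gives a structure called the *unfolding*. The definition of $U$ is such a grammar.

A grammar is *linear* if its symbols can be ranked so that no rule calls a symbol of higher rank, and each rule makes at most one call of its own rank.

**Lemma 3.** Consider a linear grammar with $\rho$ ranks and at most $c$ variables per rule. Its unfolding has pathwidth less than $c\rho$, and is equivalent to a linear Datalog program computable from the grammar.

*Proof.* Both claims follow by induction on rank. For pathwidth, follow the sequence of calls of equal rank. At each step, concatenate path decompositions for the calls of lower rank and add the variables of the current rule to all their bags.

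For the program, let $R_\Phi$ consist of the tuples to which the arguments of $\Phi$ are sent by homomorphisms from its unfolding to the database. For a given rank, form a graph on the pairs $(\Phi,\bar d)$. Consider an assignment to the rule of $\Phi$ that extends $\bar d$, satisfies $\alpha$, and satisfies the relations $R_\Psi$ of the lower-rank calls. It contributes an edge to the call of equal rank, or a loop if there is no such call.

Then $\bar d\in R_\Phi$ iff an infinite path starts at $(\Phi,\bar d)$. In a finite graph this means that a cycle is reachable, which is expressible in linear Datalog over the relations of lower rank. Linear Datalog is closed under such substitutions: one runs the calls in sequence and carries the caller's variables as extra arguments (see [2]). ∎

## 3 The Core of an Overapproximation

### 3.1 Existence of the core

The structure $U$ is highly redundant. The next theorem removes the redundancy. By a *bag of $C$* we mean any subset of a bag of any width-$k$ decomposition of $C$. Bags are thus preserved by automorphisms.

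**Theorem 1.** There are a structure $C$ of width $k$ with $U\to C\to U$, and a homomorphism $h:C\to q$, with the following properties.

- **(C1)** For every finite set $X$ of vertices there is a finite part $F\supseteq X$ such that every homomorphism $F\to C$ agrees on $X$ with an automorphism of $C$.
- **(C2)** If $\bar b$ enumerates a bag of $C$, then $h(\bar b)$ enumerates a small set of $q$, and $h(\bar b)\mapsto\bar b$ is a winning position. Two such tuples with the same image under $h$ are in the same orbit.
- **(C3)** For every structure $M$ and finite set $X$ of its vertices there is a finite part $F\supseteq X$ such that every map $X\to C$ that extends homomorphically to $F$ also extends to each finite part of $M$ containing $X$.

Fix a nonprincipal ultrafilter on $\mathbb N$. The phrase "almost all $n$" refers to it.

**Lemma 4.** Let $B$ have a tree decomposition with bags of size at most $w$. Let $g_n$ be partial maps from $M$ to $B$ such that, on each finite part of $M$, almost all $g_n$ are injective homomorphisms. Then $M$ has a tree decomposition in which every bag $X$ is *good*, meaning that $g_n(X)$ lies in a bag of the given decomposition for almost all $n$.

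*Proof.* Good sets have size at most $w$ and are closed under subsets. Let $K$ be a cut with good boundary, and let $Z$ be a connector. For almost all $n$, Lemma 2 gives $z\in Z$ such that $g_n(\partial K\cup\{z\})$ lies in a bag. As $Z$ is finite, one $z$ works for almost all $n$. Now apply peeling. ∎

*Proof of Theorem 1.* A *formula* will be a finite CQ with equalities, which may mention the distinguished elements. Call a structure *compatible* if all its finite parts map to $U$.

*Step 1: Construction.* Start with $U$. At each stage take a tuple and a formula, and attach the formula to the tuple by adding fresh witnesses and making the required identifications. Keep the result if it is compatible. Schedule the stages so that every formula is tried on every tuple that ever appears. The direct limit $C$ is countable and compatible, and $U\to C$. Moreover:

$(*)$ If a formula $\psi$ fails for $\bar c$ in $C$, there is a finite part $F$ containing $\bar c$ such that $\psi$ fails for $g(\bar c)$ under every homomorphism $g:F\to C$.

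Indeed, attaching $\psi$ was rejected at some stage, because a finite part with $\psi$ attached did not map to $U$. Let $F$ contain the image of that part. A counterexample $g$ would map the rejected finite structure to $C$, and hence to $U$.

Let $\mathrm{tp}(\bar c)$ be the set of formulas true of $\bar c$ in $C$. By $(*)$,
$$\mathrm{tp}(\bar c)\subseteq\mathrm{tp}(\bar d)\ \Longrightarrow\ \mathrm{tp}(\bar c)=\mathrm{tp}(\bar d).\tag{1}$$

*Step 2: Width.* Take homomorphisms $g_n$ to $U$ from an increasing sequence of finite parts that exhausts $C$. Compose them with $U\to C$ and apply $(*)$ to equalities. This shows that they are eventually injective on each finite part, so Lemma 4 gives a decomposition of $C$.

Its bags are small. For treewidth this follows from injectivity. For generalized hypertreewidth it follows from $(*)$, since being covered by $k$ facts is a finite disjunction of formulas. Compactness gives $h:C\to q$, and Proposition 1 then gives $C\to U$.

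*Step 3: Types of bags.* Since $U\to C$, we can fix a winning position $p_Y$ into $C$ on each small set $Y$ of $q$. Let $\bar b$ enumerate a bag, and let $Y$ be the set of vertices in $h(\bar b)$. By Proposition 1, an endomorphism of $C$ sends $\bar b$ to $p_Y(h(\bar b))$. By (1),
$$\mathrm{tp}(\bar b)=\mathrm{tp}\big(p_Y(h(\bar b))\big).\tag{2}$$
In particular, bags have finitely many types.

*Step 4: Property (C3).* Suppose it fails. Then there are homomorphisms $g_n$ to $C$, from increasing finite parts that contain $X$ and exhaust $M$, such that no $g_n|_X$ extends to all finite parts.

Identify two elements of $M$ if almost all $g_n$ agree on them, and call the quotient $M'$. Using representatives, the $g_n$ define maps $g'_n$ on $M'$ to which Lemma 4 applies, with $B=C$. In the resulting decomposition of $M'$, choose a finite subtree $T$ whose bags $X_t$ cover the vertices in the image of $X$. Let $Y$ be the union of these bags.

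By Step 3, for each $t\in T$ the tuple $g'_n(X_t)$ has the same type $\tau_t$ for almost all $n$. Fix an $n$ such that this holds for all $t\in T$, the map $g'_n$ is a homomorphism on $Y$, and $g'_n$ induces $g_n$ on $X$.

Any finite part of $M'$ containing $Y$ consists of $Y$ and disjoint portions $F_t$, for $t\in T$, where $F_t$ has no neighbors outside $F_t\cup X_t$. The formula describing $F_t$ over $X_t$ holds of $g'_{n'}(X_t)$ for almost all $n'$, so it belongs to $\tau_t$. Hence $g'_n|_Y$ extends to each $F_t$, and therefore to the whole finite part. Thus $g_n|_X$ extends to all finite parts of $M$, a contradiction.

*Step 5: Automorphisms.* Apply (C3) with $M=C$, and use (1). For each tuple $\bar c$ we get a finite part $F$ such that every homomorphism $F\to C$ preserves the type of $\bar c$.

Suppose $\mathrm{tp}(\bar c)=\mathrm{tp}(\bar d)$, let $e$ be any element, and choose such an $F$ for $\bar ce$. The formula describing $F$ over $\bar c$ holds of $\bar d$, so some $g:F\to C$ sends $\bar c$ to $\bar d$. Then $\bar ce$ and $\bar d\,g(e)$ have the same type. By back-and-forth, tuples of the same type are in the same orbit. This proves (C1). Property (C2) follows from (2), since types record equalities and automorphisms preserve winning positions. ∎

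We fix such a $C$ and call it the *core*. By (C1), its endomorphisms are injective. Consequently, $C$ maps injectively into every structure that is homomorphically equivalent to $U$.

### 3.2 The three shapes of the core

A *copy* of a cut of $C$ is its image under an automorphism. A cut is *branching* if it contains two disjoint copies of itself. It then contains arbitrarily many disjoint copies, and so contains a copy avoiding any given finite set. We call $C$ *branching* if it has a branching cut, and *linear* if it is infinite and not branching.

A *piece* is a cut whose boundary is a bag. By Lemma 2, each piece $K$ has a vertex $z_K$ such that $\partial K\cup\{z_K\}$ is a bag. Its children are again pieces. The *rank* of $K$ is the number of orbits of pieces that have a member contained in $K$. If a piece $L\subseteq K$ has the same rank as $K$, then $L$ contains a copy of $K$.

Let $n$ be the number of variables of $q$, and put $N=(n+1)^w$ and $N'=2^wn$.

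**Proposition 2.**

1. Pieces have at most $N$ orbits. Deleting a bag from $C$ leaves at most $N'$ components.
2. If $C$ is finite, it has fewer than $(N'+1)^N$ vertices.
3. If $C$ is not branching, it is the unfolding of a linear grammar and has pathwidth less than $w(N+1)$.
4. If $C$ is branching, it has infinite pathwidth.

*Proof.* (1) A piece $K$ is determined by $(\partial K,z_K)$, so the first claim follows from (C2). Suppose that deleting a bag leaves more than $N'$ components. Then two of them, $K$ and $L$, have the same boundary and satisfy $h(z_K)=h(z_L)$. By (C2), an automorphism fixes this boundary pointwise and sends $K$ to $L$. Using it on $K$, and the identity elsewhere, gives a non-injective endomorphism. This is impossible.

(2) A finite cut does not properly contain a copy of itself. Peeling therefore has depth at most $N$, with at most $N'$ children at each step.

(3) Choose a representative $K$ of each orbit of pieces, and give it a symbol with arguments $\partial K$. Its rule quantifies $z_K$ and lists the facts on $\partial K\cup\{z_K\}$. For each child it calls the symbol of that child's representative, with arguments given by an automorphism from the representative to the child. The start rule lists the facts without vertices and calls the components of $C$.

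Composing these automorphisms turns the unfolding into a peeling of $C$, so the unfolding is isomorphic to $C$. If $K$ had two children of its own rank, it would be branching. The grammar is therefore linear, with rank $N+1$ for the start symbol, and Lemma 3 applies.

(4) We use the standard three-branch argument. Suppose a branching cut $K$ has finite pathwidth $p$, attained by a finite connected set $Y$. Take disjoint copies $K_1,K_2,K_3\subseteq K$ and a finite connected set $Z\subseteq K$ meeting all three. Choose automorphic images $Y_i\subseteq K_i\setminus Z$ of $Y$. Any two of the $Y_i$ are joined by a path in $K$ that avoids the third.

In a path decomposition of width $p$ of these sets and paths, each $Y_i$ fills an entire bag. The middle one of these three bags separates the other two, a contradiction. ∎

## 4 The Trichotomy

We can now state the main result. Hardness is under first-order reductions.

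**Theorem 2.** Let $q$ be a CQ and $k\ge1$, in either setting of Section 2.1. Exactly one of the following holds.

1. $C$ is finite. The overapproximation of $q$ is equivalent to a finite CQ of width $k$, and its evaluation is in $\mathrm{AC}^0$.
2. $C$ is linear. The overapproximation is definable in linear Datalog but not in first-order logic, and its evaluation is NL-complete.
3. $C$ is branching. The overapproximation is definable neither in Datalog nor in first-order logic, and its evaluation is PTIME-complete.

**Example 1.** For the directed triangle and $k=1$, the core is the two-way infinite directed path. This is the second case.

For the four-clique with a different relation symbol on each edge, and treewidth $2$, the core is a tree of triangles in which each edge lies in two triangles. This is the third case. Every vertex of this core has infinite degree. ∎

The upper bounds follow from Propositions 1 and 2 and Lemma 3, since linear Datalog can be evaluated in NL. The rest of this section proves the lower bounds.

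### 4.1 Wirings

We shall attach states to nested copies of a cut. A homomorphism from $C$ can be controlled only locally, and only up to an automorphism. The chosen copies must therefore be found inside every automorphic image of one finite configuration.

A family $\mathcal F$ of sets is *laminar* if any two members are disjoint or nested. For members $L\subseteq P$, the *depth of $L$ below $P$* is the number of members $L'$ with $L\subsetneq L'\subseteq P$.

**Definition 1.** Let $t\in\{1,2\}$. A *$t$-wiring* consists of a cut $K$ of $C$, a laminar family $\mathcal F$ of copies of $K$, a coloring of $\mathcal F$ with colors $1,\dots,t$, and an integer $m\ge1$. An *$s$-successor* of $P\in\mathcal F$ is a member of color $s$ at depth $m$ below $P$. We require the following.

- **(W1)** Each vertex lies in only finitely many copies of $K$ contained in $K$.
- **(W2)** There is a finite set $\mathcal X_0$ of copies such that $\gamma\mathcal X_0$ meets $\mathcal F$ for every automorphism $\gamma$.
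- **(W3)** There is a finite set $\mathcal X_1$ of copies contained in $K$ such that, for every automorphism $\gamma$ with $\gamma K\in\mathcal F$ and every $s\le t$, the set $\gamma\mathcal X_1$ contains an $s$-successor of $\gamma K$.

**Proposition 3.** A linear core has a $1$-wiring, and a branching core has a $2$-wiring.

The branching case must deal with infinite degrees and infinite stabilizers. Its proof is in the appendix.

*Proof for linear cores.* Take an infinite piece of least rank. By Proposition 2 it has an infinite child, and it has only one, since $C$ is not branching. Keep passing to the infinite child until an orbit repeats. We get a piece $K$ and an automorphism $\sigma$ such that $\sigma K\subsetneq K$ and $Y=K\setminus\sigma K$ is finite. By Lemma 1, the connected set $A=\bigcup_{j\in\mathbb Z}\sigma^jK$ is the disjoint union of the sets $\sigma^jY$.

A vertex of $A$ has an infinite $\sigma$-orbit, so it lies in at most $|\partial K|$ of the sets $\sigma^j\partial K$. An edge between $\sigma^iY$ and $\sigma^jY$ therefore forces $|i-j|\le|\partial K|$. The set $\partial A$ is finite, as each of its vertices lies in $\sigma^{-j}\partial K$ for all large $j$. Thus the vertices of $A$ have finite degree. Each vertex of $\partial A$ is fixed by a power of $\sigma$, and so has infinite degree.

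Hence $A$ is a component of the subgraph induced by the vertices of finite degree, and its automorphic images are equal or disjoint. For each image $A'$, choose an automorphism $\gamma_{A'}$ sending $A$ to $A'$. Let $\mathcal F$ consist of all sets $\gamma_{A'}\sigma^jK$, and let $m=1$.

Fix a connector $Z$ of $K$ and $z_0\in Z$. Let $\mathcal X(\rho)$ consist of the copies $\gamma K$ such that $\gamma z_0$ lies in $A$, within distance $\rho$ of $z_0$ in $A$. This set is finite, because finite degrees leave finitely many choices for $\gamma Z$ and $\gamma\partial K$.

For (W1), fix a path in $A$ from a given $x\in K$ to $A\setminus K$. Every copy $L$ with $x\in L\subseteq K$ has a boundary vertex on this path, so all such copies belong to a single $\mathcal X(\rho)$.

For (W2), choose $\rho$ such that every vertex of $A$ is within distance $\rho$ of some $\sigma^jz_0$. For any $\gamma$, some $\gamma_{\gamma A}\sigma^jz_0$ is then within distance $\rho$ of $\gamma z_0$ in $\gamma A$. So we can take $\mathcal X_0=\mathcal X(\rho)$.

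For (W3), take the copies $L\subseteq K$ with $|K\setminus L|=|Y|$. They all meet a fixed set of $|Y|+1$ vertices of $K$, so by (W1) there are finitely many. ∎

### 4.2 Hardness

The next lemma is a form of restricted duality [19]. The appendix gives the proof for countable structures.

**Lemma 5.** Let $B$ have bounded treewidth, and let $p\ge1$. There are a finite structure $Q$ and a homomorphism $\pi:B\to Q$ sending vertices to vertices, such that every fact of $Q$ is the image of a fact of $B$, and every part of $Q$ with at most $p$ vertices maps to $B$.

**Proposition 4.** If $C$ has a $1$-wiring, deciding $C\to D$ is NL-hard. If $C$ has a $2$-wiring, it is PTIME-hard.

*Proof.* An instance $I$ of the source problem is a nonempty finite set $V$ of *states* with binary relations $E_1,\dots,E_t$. It is *positive* if there is a nonempty $W\subseteq V$ such that each state of $W$ has an $E_s$-successor in $W$ for every $s\le t$.

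For $t=1$ this asks for a directed cycle, which is NL-complete. For $t=2$ it is PTIME-hard, by reduction from monotone circuit value [14]. An AND gate has an $E_1$-edge to its first input and an $E_2$-edge to its second. An OR gate has edges of both kinds to both inputs. A true input has edges of both kinds to the output gate, and a false input has no edges. If the output is true, the true gates form a suitable $W$. Conversely, every suitable $W$ consists of true gates and contains the output.

*Registers.* Fix a connector $Z$ of $K$ and a vertex $z_0\in Z$. Note that $\partial K\neq\emptyset$, since $K$ properly contains a copy of itself. For each $L\in\mathcal X_0\cup\mathcal X_1$, choose an automorphism $\sigma_L$ with $\sigma_LK=L$. Let $Z^+\subseteq K$ be a finite connected set containing $Z$ and all $\sigma_LZ$ with $L\in\mathcal X_1$. By (W1), there is $d$ such that each vertex of $Z^+$ lies in at most $d$ copies contained in $K$.

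The members of $\mathcal F$ containing a vertex $x$ form a chain with finite initial segments. Its first $d$ members, as far as they exist, are the *registers* $P_1(x),\dots,P_d(x)$. By the choice of $d$,
$$\gamma K\in\mathcal F\text{ and }x\in Z^+\ \Longrightarrow\ \gamma K\text{ is a register of }\gamma x.\tag{3}$$

The *label* of a pair $(x,y)$ of equal or adjacent vertices is the set of true statements of the following three forms, where statements about missing registers are false:
$$P_i(x)=P_j(y),\qquad y\notin P_i(x),\qquad P_j(y)\text{ is an $s$-successor of }P_i(x).$$
Let $C^+$ expand $C$ by one binary relation for each label. It has the same graph as $C$.

*The database.* Let $X$ be the union of $Z^+$, $\partial K$, and all sets $\sigma_L(Z\cup\partial K)$. Let $F$ be given for $X$ by (C1). Apply Lemma 5 to $C^+$ with $p=|F|\geq2$, obtaining $\pi:C^+\to Q$. No pair in $Q$ has two labels, because no pair in $C^+$ does. None of these objects depends on $I$.

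The database $D(I)$ is obtained by replacing each vertex $u$ of $Q$ by all pairs $(u,\bar v)$ with $\bar v\in V^d$. It contains each lift of a fact of $Q$ over the original schema that *respects the labels*. This means that, for any two vertices $(u,\bar v)$ and $(u',\bar v')$ of the lifted fact, possibly equal:

- if the label of $(u,u')$ contains "$P_i(x)=P_j(y)$", then $v_i=v'_j$;
- if it contains "$P_j(y)$ is an $s$-successor of $P_i(x)$", then $(v_i,v'_j)\in E_s$.

This is a first-order reduction. We claim that $C\to D(I)$ iff $I$ is positive.

*From $W$ to a homomorphism.* Each member of $\mathcal F$ is a successor of at most one member. So there is a map $\lambda:\mathcal F\to W$ such that $(\lambda P,\lambda L)\in E_s$ whenever $L$ is an $s$-successor of $P$. On a finite subfamily it can be defined from the top down, and compactness does the rest. Send $x$ to $(\pi x,\lambda P_1(x),\dots,\lambda P_d(x))$, with arbitrary values for missing registers. This is a homomorphism $C\to D(I)$.

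*From a homomorphism to $W$.* Let $f:C\to D(I)$. Write $f_0$ for its projection to $Q$ and $f_1,\dots,f_d$ for its state coordinates. For automorphisms $\alpha$ and $\gamma$, say that $\gamma$ *matches* $\alpha$ on a vertex set if, for all equal or adjacent $x,y$ in that set, the pair $(f_0\alpha x,f_0\alpha y)$ has the label of $(\gamma x,\gamma y)$.

Every $\alpha$ is matched on $X$ by some $\gamma$. To see this, take a homomorphism $e$ to $C^+$ from the part of $Q$ induced by $f_0\alpha F$. By (C1), $ef_0\alpha$ agrees on $X$ with an automorphism $\gamma$. In particular, $f_0\alpha$ sends $X$ to vertices. Each relevant pair lies in a fact of $Q$, so it has a label, and $e$ preserves that label.

Call $(\alpha,i)$ an *anchor* if $\alpha$ is matched on $Z\cup\partial K$ by some $\gamma$ with $\gamma K=P_i(\gamma z_0)$. Its *state* is $f_i(\alpha z_0)$. Anchors exist: let $\gamma$ match the identity on $X$, and use (W2) to find $L\in\mathcal X_0$ with $\gamma L\in\mathcal F$. By (3), $\gamma\sigma_L$ witnesses that $(\sigma_L,i)$ is an anchor for some $i$.

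Now let $(\alpha,i)$ be an anchor, and let $\gamma$ be any automorphism matching $\alpha$ on $X$. By (3) and the definition of an anchor, the labels on $\gamma(Z\cup\partial K)$ say that $P=P_i(\gamma z_0)$ is a register of every vertex of $\gamma Z$, and that $P$ contains no vertex of $\gamma\partial K$. Hence $\gamma\partial K\subseteq\partial P$. These sets have the same size, so $P=\gamma K$.

Given $s\le t$, use (W3) to choose $L\in\mathcal X_1$ such that $\gamma L$ is an $s$-successor of $P$. Follow a path in $Z^+$ from $z_0$ to $y=\sigma_Lz_0$. By (3), $P$ is a register all along the $\gamma$-image of this path. The equality constraints thus give $f_i(\alpha z_0)=f_{i'}(\alpha y)$, where $P=P_{i'}(\gamma y)$. Also $\gamma L=P_j(\gamma y)$ for some $j$. Therefore $(\alpha\sigma_L,j)$ is an anchor, and
$$\big(f_i(\alpha z_0),\,f_j(\alpha y)\big)\in E_s .$$
The states of the anchors form the required set $W$. ∎

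A problem that is NL-hard under first-order reductions is not in $\mathrm{AC}^0$ [14]. So an infinite core is never first-order definable.

### 4.3 Inexpressibility in Datalog

**Proposition 5.** If $C$ has a $2$-wiring, then $C$ is not equivalent to a Datalog program.

*Proof.* Suppose it is equivalent to a program with at most $c$ variables per rule. Unfolding a derivation shows that, whenever $C\to D$, there is a database $B$ with $C\to B\to D$ that has a tree decomposition with bags of size at most $c$.

Keep the notation of the previous proof, and choose $r$ with $2^r>cd$. Let $I$ have the states $\mathbb Z_{2r+1}\times\{1,2\}^{2r}$, with an $E_s$-edge from $(j,a_1\cdots a_{2r})$ to $(j+1,a_2\cdots a_{2r}s)$. This instance is positive. From any state, distinct words of length at most $2r$ lead to distinct states.

Take $B$ as above for $D(I)$, with homomorphisms $g:C\to B$ and $e:B\to D(I)$, and put $f=eg$. Form a graph on the pairs $(u,i)$, where $i\le d$ and $u$ is a vertex of $B$ that $e$ sends to a vertex. Join two pairs if their first components are equal or adjacent. Give $(u,i)$ the $i$-th state of $e(u)$, and contract each maximal connected set of constant state. The resulting finite graph has a rooted tree decomposition with bags of size at most $cd$.

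Call a vertex of this graph *marked* if it contains $(g\alpha z_0,i)$ for an anchor $(\alpha,i)$. The previous proof shows that each marked vertex has, for each $s$, a marked neighbor whose state is the $E_s$-successor of its own. Choose such neighbors. For a marked vertex $x$, let $T(x)$ be the connected set reached from $x$ by words of length at most $r$.

Choose $x$ so that the highest node $\nu$ whose bag meets $T(x)$ is as deep as possible. Consider the $2^r$ vertices $y$ reached from $x$ by words of length exactly $r$. Their sets $T(y)$ are disjoint, because their states differ. So one of these sets avoids the bag of $\nu$. It is connected and contains $y\in T(x)$, and therefore occurs only strictly below $\nu$. This contradicts the choice of $x$. ∎

Propositions 3, 4 and 5 complete the proof of Theorem 2.

## 5 Deciding the Trichotomy

The construction of the core is not effective, but each of its shapes has a finite certificate.

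**Theorem 3.** There is an algorithm that, given $q$ and $k$, determines which case of Theorem 2 holds. It returns an equivalent finite CQ of width $k$ in the first case, and an equivalent linear Datalog program in the second.

*Proof.* Given a grammar and a first-order sentence, one can decide whether the sentence holds in the unfolding [12]. Indeed, the unfolding is effectively interpretable in a regular tree by monadic second-order formulas, so Rabin's theorem applies. We give four semi-decision procedures.

*$C$ is finite.* Search for a finite CQ $q'$ of width $k$ with $q'\to q$ and $U\to q'$. If $C$ is finite, it qualifies. Conversely, such a $q'$ is homomorphically equivalent to $U$, so $C$ maps injectively into it.

*$C$ is not branching.* Search for a linear grammar, with unfolding $C'$, and an integer $r$ such that:

- the variables of each rule instance form a small set in $C'$;
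- $C'\to q$;
- $C'$ satisfies $\varphi^r_\emptyset\wedge\bigwedge_X\forall X\,(\varphi^r_X\rightarrow\varphi^{r+1}_X)$.

The first condition is first-order once each rule is given an extra atom listing its variables. The second is a greatest fixed point computation over the finite structure $q$. So all three are decidable.

The first two conditions give $C'\to U$. The third says that the positions satisfying the formulas $\varphi^r_X$ form a winning strategy, so $U\to C'$. Thus $C$ maps injectively into $C'$. It then has finite pathwidth and is not branching. Lemma 3 supplies the program.

Conversely, suppose $C$ is not branching. The grammar of Proposition 2 meets the first two conditions. It meets the third for large $r$, by (C3) applied to each $U_X$.

*$C$ is infinite*, and *$C$ is branching.* Call $(F,X)$ *forcing* if $F$ is a finite structure with $F\to U$, and $X$ is a part of $F$ on which every homomorphism $F\to U$ is injective. This is a first-order property of $U$, and so is decidable.

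Since $U\to C\to U$, the part $X$ of a forcing pair maps injectively into $C$. By (C1), every finite part of $C$ occurs as $X$ in a forcing pair. Proposition 2 now gives the following.

- $C$ is infinite iff some forcing pair has at least $(N'+1)^N$ vertices in $X$.
- $C$ is branching iff some forcing pair has $X$ of pathwidth at least $w(N+1)$.

Running the complementary searches in parallel decides both properties. ∎

## 6 Self-Join-Free Queries

A CQ is *self-join-free* if no relation symbol occurs in two atoms. For these queries a standard obstruction to small width already forces the hardest case. A *haven* assigns to each small set $S$ of $q$ a component $\beta(S)$ of the graph of $q$ without $S$, such that $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$.

**Theorem 4.** Let $k\ge2$. If $q$ is self-join-free and has a haven, then $C$ is branching.

*Proof.* Every winning position $p$ into $C$ satisfies $h(p(a))=a$. Indeed, its restriction to $a$ extends to an atom containing $a$, and that atom is the only one with its relation symbol.

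For a vertex $x$ of $C$, let $W_x$ consist of the vertices $y$ such that $h(x)\mapsto x,\ h(y)\mapsto y$ is a winning position. By (C2), $x\in W_x$, and $x$ is the only member of $W_x$ with image $h(x)$.

Paths in $q$ lift to $W_x$. For let $y\in W_x$, and let $a$ be adjacent to $h(y)$. Since $k\ge2$, the set $\{h(x),h(y),a\}$ is small. A winning answer to this move sends $a$ to a neighbor $y'\in W_x$ of $y$ with $h(y')=a$.

Call $y$ a *witness* for a piece $K$ if $y\in K$ and $h(y)\in\beta(h\,\partial K)$. Call $K$ *big* if it has a witness. Some component of $C$ is big, since Duplicator can answer a move to a vertex of $\beta(\emptyset)$. We claim:

$(\dagger)$ If $K$ has a witness $y\in W_x$, then some child of $K$ has a witness in $W_x$.

To see this, put $S=h(\partial K\cup\{z_K\})$. Take a path inside $\beta(h\,\partial K)$ from $h(y)$ to $\beta(S)$, and lift it to $W_x$ starting at $y$. The lift avoids $\partial K$ and does not end at $z_K$, so it ends in a child $K'$. Its endpoint is a witness for $K'$, because $\beta(S)\subseteq\beta(h\,\partial K')$.

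We show that every big piece $K_0$ contains two disjoint big pieces. Suppose not. By $(\dagger)$ there is an infinite sequence $K_0,K_1,\dots$ in which $K_{j+1}$ is the only big child of $K_j$. Choose $i$ such that $h\,\partial K_j=h\,\partial K_i$ for infinitely many $j$, and let $x$ be a witness for $K_i$. By $(\dagger)$, every $K_j$ with $j\ge i$ has a witness $y_j\in W_x$.

When $h\,\partial K_j=h\,\partial K_i$, lift to $W_x$ a path inside $\beta(h\,\partial K_j)$ from $h(y_j)$ to $h(x)$. The lift stays in $K_j$ and must end at $x$. Hence $x$ lies in infinitely many $K_j$, contrary to Lemma 1.

Finally, take a big piece of least rank. It contains two disjoint big pieces, and both have its rank. Each of them contains a copy of it, so it is branching. ∎

**Corollary 1.** Let $q$ be self-join-free and $k\ge2$.

1. If $q$ has generalized hypertreewidth greater than $3k+1$, then its overapproximation of generalized hypertreewidth $k$ is PTIME-complete and not definable in Datalog.
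2. If $q$ has treewidth greater than $k$, and at most $k+1$ quantified variables per atom, then the same holds for its overapproximation of treewidth $k$.

*Proof.* (1) Adler, Gottlob and Grohe [1] proved that a hypergraph of generalized hypertreewidth greater than $3k+1$ has an edge set $M$ with the following property. Deleting the vertices of any $k$ or fewer edges leaves a component that meets more than half of the edges of $M$. Such a component is unique, and it also exists after deleting only some of those vertices. These components form a haven.

(2) By the theorem of Seymour and Thomas [20], a graph of treewidth greater than $k$ has a haven defined on all sets of at most $k+1$ vertices. ∎

By [16], item 2 is also a statement about constraint satisfaction. Fix any constraint graph of treewidth greater than $k\ge2$, and let the domain and the binary constraint relations be the input. It is known that strong $(k+1)$-consistency does not decide all such instances [3]. Corollary 1 shows that testing whether it can be established is PTIME-complete, although solving these instances exactly is in $\mathrm{AC}^0$.

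**Example 2.** With self-joins, the NL-complete case does occur for treewidth $2$. Let $q$ have the variables $\mathbb Z_4$, with an atom $R_i(a,b)$ whenever $a-b=\pm i$, for $i=1,2$. Define $L$ in the same way on $\mathbb Z$.

The structure $L$ has pathwidth $2$ and maps to $q$. Duplicator wins from $q$ to $L$ by sending each triple $(a-1,a,a+1)$ to three consecutive integers, in either direction. Every endomorphism of $L$ has the form $a\mapsto\pm a+c$. So $L$ and the core map injectively into each other, and the core is linear. ∎

## 7 Final Remarks

Theorem 3 gives no complexity bound, and the cost of distinguishing the NL-complete case from the PTIME-complete case remains to be determined. We also do not know whether $3k+1$ can be replaced by $k$ in Corollary 1. Finally, we exhibited the NL-complete case for $k=1$ and for treewidth $2$. It would be interesting to know whether it occurs at every width.

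## Appendix

### Proof of Lemma 5

We follow the construction of [19]. By [18], for every treewidth bound and every $p$, a fixed number of colors suffices to color any finite graph of that treewidth so that any $p$ color classes induce a graph of tree-depth at most $p$. By compactness, the vertices of $B$ have a finite coloring $c$ with this property on all finite parts.

For a set $J$ of at most $p$ colors, let $B_J$ be induced by the vertices with colors in $J$ and the distinguished elements. The finite parts of $B_J$, viewed as CQs, can be written with quantifier rank at most $p$. They therefore fall into finitely many equivalence classes, and one finite part receives a homomorphism from all the others. By compactness, there is a homomorphism $r_J:B_J\to B_J$ with finite image.

Let $\pi$ fix the distinguished elements, and put
$$\pi(x)=\big(c(x),(r_J(x))_{J\ni c(x)}\big)$$
for every vertex $x$. Let $Q$ be the image of $B$ under $\pi$, which is finite. A part of $Q$ with at most $p$ vertices uses only the colors of some $J$. Each of its facts comes from a fact of $B_J$, so projection to coordinate $J$ maps it homomorphically to $B$. ∎

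### Proof of Proposition 3 for branching cores

Choose a branching cut $K$ with $|\partial K|$ minimum, and a connector $Z$ of $K$. Throughout, "copy" means a copy of $K$. Fix automorphisms $\sigma_1,\sigma_2$ such that $\sigma_1K$ and $\sigma_2K$ are disjoint subsets of $K$.

**Step 1: Property (W1).** Any cut $X\subseteq K$ that contains a copy is branching: it contains two disjoint copies of $K$, and hence two disjoint automorphic images of itself.

Fix $x\in K$. For a vertex set $S$, let $\mathcal L(S)$ be the set of copies $L$ with $x\in L\subseteq K$ and $S\subseteq\partial L$. We show by downward induction on $|S|$ that $\mathcal L(S)$ is finite. If $|S|=|\partial K|$, it has at most one member.

Suppose $|S|<|\partial K|$ and $\mathcal L(S)\ne\emptyset$. The component of $x$ in the graph without $S$ contains a copy and has a smaller boundary than $K$. By minimality, it is not contained in $K$. Fix a path in this component from $x$ to a vertex outside $K$. Every $L\in\mathcal L(S)$ belongs to $\mathcal L(S\cup\{y\})$ for some $y$ on this path. This completes the induction, and $S=\emptyset$ gives (W1).

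**Step 2: Removing permanent neighbors.** For a copy $L$, let $H(L)$ be the intersection of the boundaries of all copies contained in $L$. If $L'\subseteq L$ are copies, then $H(L)\subseteq H(L')$. These finite sets have the same size, so they are equal.

Define the *arena* of $L$ to be the component containing $L$ in the graph without $H(L)$. Nested copies have the same arena. Put $H=H(K)$, and let $A$ be the arena of $K$. Then $\partial A=H$.

Choose a copy $\sigma K\subseteq K$ that minimizes $|\partial\sigma K\cap\partial K|$. For every copy $L\subseteq\sigma K$ we have $\partial L\cap\partial K\subseteq\partial\sigma K\cap\partial K$, so equality holds. This set is therefore contained in $H(\sigma K)=H$. Thus
$$\partial\sigma K\subseteq K\cup H,\qquad \sigma H=H .$$
The boundary of $\sigma_1K$ contains $H$ and also a vertex of $K$. So $\partial K\ne H$, and $\sigma K\subsetneq K$.

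It follows that $A=\bigcup_{j\ge0}\sigma^{-j}K$. From now on distances are measured in $A$. All neighbors of $\sigma^{j+1}K$ in $A$ lie in $\sigma^jK$, so
$$\operatorname{dist}(\sigma^jK,\ A\setminus K)>j\qquad(j\ge0).\tag{4}$$

The set $O=(A\setminus K)\cup Z$ is connected, and each of its vertices is within distance $|Z|$ of $A\setminus K$. By connectedness, for every copy $R\subseteq A$,
$$\partial R\cap O=\emptyset\ \Longrightarrow\ R\subseteq K\ \text{ or }\ O\subseteq R.\tag{5}$$

**Step 3: Distinct arenas are disjoint.** First, every copy $L\subseteq A$ has arena $A$. To see this, take disjoint copies $L_1,L_2\subseteq L$. By (4), for large $j$ the boundaries of $\sigma^jL_1$ and $\sigma^jL_2$ avoid $O$. These two copies cannot both contain $O$, so (5) gives $L_i\subseteq\sigma^{-j}K$ for some $i$. Hence $L$, $L_i$ and $\sigma^{-j}K$ all have arena $A$. By symmetry, the same statement holds for every arena.

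Now let an arena $A'$ meet $A$. If $A'$ avoids $H$, then $A'\subseteq A$. Otherwise $A'$ contains some $u\in H$. In that case take a copy inside $K$ that avoids the finite set $\partial A'$. It is connected and adjacent to $u$, so it lies in $A'$. In both cases $A\cap A'$ contains a copy, and therefore $A=A'$.

**Step 4: The family and property (W2).** Choose a base vertex in each arena. Call a copy *admissible* if it does not contain the base vertex of its arena. Copies inside admissible copies are admissible. Let $\mathcal F$ be a maximal laminar family of admissible copies.

Put $L_0=\sigma^{2|Z|+1}K$. Let $\mathcal X$ consist of $L_0$ and all copies inside $K$ that meet $\partial L_0$. It is finite by (W1). We claim that, for every automorphism $\gamma$,
$$\gamma K\text{ admissible}\ \Longrightarrow\ \gamma\mathcal X\cap\mathcal F\ne\emptyset.\tag{6}$$

Suppose $\gamma L_0\notin\mathcal F$. By maximality, there is $\gamma R\in\mathcal F$ such that $R$ and $L_0$ intersect and neither contains the other. Since both are connected, $R$ meets $\partial L_0$ and $L_0$ meets $\partial R$. By Step 3, $R$ has arena $A$.

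Any two vertices of $\partial R\setminus H$ are within distance $|Z|+1$ of each other, through the image of the connector $Z$. By (4), the distance from $L_0$ to $O$ exceeds $|Z|+1$. So $\partial R$ avoids $O$. The base vertex of $\gamma A$ lies in $\gamma O$ but not in $\gamma R$, so (5) gives $R\subseteq K$. Thus $R\in\mathcal X$, which proves (6).

For every $\gamma$, the disjoint copies $\gamma\sigma_1K$ and $\gamma\sigma_2K$ have the same arena, so one of them is admissible. Hence (W2) holds with $\mathcal X_0=\sigma_1\mathcal X\cup\sigma_2\mathcal X$.

**Step 5: Two colors that no automorphism can avoid.** Let $G$ be the group of automorphisms $\gamma$ with $\gamma K=K$. They preserve $H$ and $A$. Let $\rho\ge1$ be the largest distance from $A\setminus K$ of a vertex in $\partial\sigma_1K\cap K$. Consider the subgraph on the vertices of $K$ at distance greater than $\rho$ from $A\setminus K$. Let $\mathcal Y$ be the set of its components that contain a copy. The group $G$ acts on $\mathcal Y$.

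By (4), the copies $\sigma_1\sigma^\rho K$ and $\sigma_2\sigma^\rho K$ lie in members $Y_1$ and $Y_2$ of $\mathcal Y$. These are distinct, because $Y_1$ avoids $\partial\sigma_1K$ and so lies in $\sigma_1K$.

*Claim.* There are a $2$-coloring $\chi$ of $\mathcal Y$ and a finite $\mathcal Y_0\subseteq\mathcal Y$ such that $\gamma\mathcal Y_0$ contains both colors for every $\gamma\in G$.

We first find a finite coloring that distinguishes $\gamma Y_1$ from $\gamma Y_2$ for all $\gamma\in G$. Let $B$ be obtained from $C$ as follows. Mark $\partial K$ by a new unary relation. For each $Y\in\mathcal Y$, add a vertex $a_Y$ joined to all vertices of $Y$ by a new binary relation. The sets $Y$ are disjoint and connected, so adding $a_Y$ to all bags that meet $Y$ shows that $B$ has bounded treewidth.

Pick $y_1\in Y_1$ and $y_2\in Y_2$. Let $F$ be given by (C1) for $\partial K\cup\{y_1,y_2\}$, enlarged so that each of its vertices lies in one of its facts. Form $F'$ from $F$ by marking $\partial K$ and adding one new vertex joined to both $y_1$ and $y_2$.

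Then $F'\not\to B$. Otherwise (C1) would give an automorphism $\gamma$ with $\gamma\partial K=\partial K$ that sends $y_1$ and $y_2$ into the same member of $\mathcal Y$. Since $\gamma y_1\in K$, this $\gamma$ would belong to $G$, contradicting $Y_1\neq Y_2$.

Apply Lemma 5 to $B$ with $p=|F|+1$, so that $F'\not\to Q$. Color $Y$ by $\pi(a_Y)$. If $\gamma Y_1$ and $\gamma Y_2$ had the same color for some $\gamma\in G$, then $\pi\gamma$ would extend from $F$ to a homomorphism $F'\to Q$. So this coloring is as required.

Now choose a coloring $\chi$ of $\mathcal Y$ with the least number $c$ of colors for which some finite $\mathcal Y_0$ has no monochromatic $G$-translate. Suppose $c\ge3$, and merge the colors $2,\dots,c$. By minimality, every finite $\mathcal Y'\supseteq\mathcal Y_0$ has a translate $\gamma\mathcal Y'$ that is monochromatic after merging. It cannot have color $1$ throughout, so it avoids color $1$.

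As $\mathcal Y'$ grows, the corresponding colorings $\chi\circ\gamma$ have a pointwise limit point that avoids color $1$. It still has no monochromatic translate of $\mathcal Y_0$, since none of the $\chi\circ\gamma$ has one. This contradicts the choice of $c$ and proves the claim.

**Step 6: Property (W3).** For each $Y\in\mathcal Y_0$, choose an automorphism $\sigma_Y$ with $\sigma_YK\subseteq Y$. For each copy $R$, choose $\sigma_R$ with $\sigma_RK=R$. Define finite sets of copies inside $K$ by
$$\mathcal X^{(1)}=\bigcup_{Y\in\mathcal Y_0}\sigma_Y\mathcal X,\qquad \mathcal X^{(i+1)}=\bigcup_{R\in\mathcal X^{(i)}}\sigma_R\,\sigma\mathcal X .$$
By (W1), there is $m$ such that each element of $\mathcal X^{(1)}$ is contained in at most $m$ copies inside $K$. Let $\mathcal X_1$ consist of the copies inside $K$ that contain an element of $\mathcal X^{(m)}$. It is finite, again by (W1).

For each $P\in\mathcal F$, color the members $L$ at depth $m$ below $P$ as follows. If $\sigma_P^{-1}L$ lies in some $Y\in\mathcal Y$, give $L$ the color $\chi(Y)$. Color all remaining members of $\mathcal F$ arbitrarily. This is well defined, because $L$ determines $P$.

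Let $\gamma K=P\in\mathcal F$ and $s\in\{1,2\}$. Since $\sigma_P^{-1}\gamma\in G$, the claim gives $Y\in\mathcal Y_0$ with $\chi(\sigma_P^{-1}\gamma Y)=s$. All copies inside $P$ are admissible. Repeated use of (6) therefore yields members of $\mathcal F$
$$\gamma Y\supseteq L_1\supsetneq L_2\supsetneq\dots\supsetneq L_m,\qquad L_i\in\gamma\mathcal X^{(i)} .$$
The depth of $L_1$ below $P$ is between $1$ and $m$, and the depth of $L_m$ is at least $m$. So some member $L$ with $L_m\subseteq L\subseteq L_1$ has depth exactly $m$. It belongs to $\gamma\mathcal X_1$, and it has color $s$ because $L\subseteq\gamma Y$. This proves (W3). ∎
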